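\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Locating the Purity and Noise Thresholds of Genuine Multipartite Entanglement via Sequential Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every multipartite state close enough to the maximally mixed state is a convex combination of states with positive partial transposes (bi-PPT states), and is even biseparable. We determine the size of this neighborhood up to logarithmic factors, for $n$ parties of bounded local dimension and total dimension $D$. The minimal purity of a genuinely multipartite entangled state lies between $1/(D-cn/\log^2n)$ and $1/(D-n+1)$. The least noise level $l$ that makes $\psi\psi^*+lI$ biseparable for every unit vector $\psi$ lies between $c/(n\sqrt{\log n})$ and $C/n$. The same bounds hold for convex combinations of bi-PPT states, and they also locate the maximal entropy of genuine entanglement. The sufficient conditions come from a martingale of adaptive local measurements and use only $n$ of the $2^{n-1}-1$ bipartitions. They are nearly matched by two families of states. One has purity arbitrarily close to $1/6$ on three qubits. The other tolerates almost $n$ times more white noise than the W state.
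\end{abstract}

\section{Introduction}

A state of $n$ parties is biseparable if it is a mixture of states that are each separable across some bipartition. Otherwise it is genuinely multipartite entangled (GME). Replacing separability by the Peres--Horodecki condition \cite{peres,horodecki} gives the convex combinations of bi-PPT states, or PPT mixtures, of Jungnitsch, Moroder and G\"uhne \cite{jmg}. Fan, Han and Chen \cite{fhc} proposed an algorithm for approximating a state by such combinations. They used it to search for the noise level $l$ at which $\psi\psi^*+lI$ becomes decomposable, with $\psi$ of W or GHZ type. The transition they report for the three-qubit GHZ state, $l=1$ in their normalization, is that of one fixed bipartition. Mixing all three bipartitions lowers it to $1/3$ \cite{gs}. This raises a question that no computation on individual states can settle. How much does mixing the bipartitions gain in the worst case? In other words, how noisy can a state be and still fail to decompose?

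For two parties the answer is classical. Vidal and Tarrach \cite{vt} showed that $\psi\psi^*+\frac12I$ is separable for every unit vector $\psi$. Gurvits and Barnum \cite{gb} showed that every state of purity at most $1/(D-1)$ is separable. Both constants are optimal. The problem has also been studied in depth for full separability \cite{gb2,hildebrand}, and bipartite spectral criteria continue to be refined \cite{amrs,akw}. For genuine entanglement the picture is much less complete. The sufficient conditions of this kind that we know of apply a bipartite criterion to a single cut, as in \cite{wen}, and gain nothing as $n$ grows. In the other direction, the critical purity of $n$-qubit X-states is $1/(2^{n-1}+1)$ \cite{ar,mendonca}. Cluster states have a white-noise tolerance tending to one \cite{jmg}. The W state remains GME up to a noise level of order $n^{-2}$ \cite{bg}, which gives GME states of purity $1/(D-O(n^4))$.

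In this work, we close both gaps up to logarithms for bounded local dimension. Writing the minimal purity as $1/(D-R^2)$, we show that $R^2=n^{1+o(1)}$ and that $R^2\le n-1$ for every $n\geq3$. We show that the worst-case noise level is $n^{-1+o(1)}$, so neither the bipartite constant nor the W state gives the right order. Both statements hold for biseparable states and for PPT mixtures. Hence the PPT criterion detects GME essentially as close to the maximally mixed state as GME exists. The sufficient conditions rest on measuring the parties one after another and finding a party whose outcome carries little new information. This idea comes from the information-theoretic de Finetti theorems of Brand\~ao and Harrow \cite{bh} and of Qi and Ranard \cite{qr}. Our problem needs more than an approximation, because the states may be singular and the decomposition must be exact. We therefore adapt each measurement to the current conditional state, which lets us impose an exact range constraint with a small error.

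The paper has the following structure. Section \ref{sec:prelim} fixes notation and recalls the facts we use. Section \ref{sec:method} states the theorems and reduces them to three subproblems. Section \ref{sec:examples} constructs the nearly extremal states, and Section \ref{sec:conclusion} lists what remains open. Complete proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Biseparable States and Combinations of bi-PPT States}

Let $\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, where $n\ge3$ and $2\le d_i\le d$, and let $D=\dim\mathcal H$. A state is a positive semidefinite matrix of trace one, and its purity is $\tr\rho^2$. For a nonempty proper subset $J$ of $[n]=\{1,\dots,n\}$, the partial transpose on the parties in $J$ is denoted by $\Gamma_J$. For a unit vector $a\in\mathbb C^{d_i}$, let $Q_i(a)$ be the projector that acts as $aa^*$ on party $i$ and as the identity elsewhere. We use three closed convex cones $\mathcal S_1\subseteq\mathcal S\subseteq\mathcal P$.
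\begin{itemize}
\item $\mathcal P$ consists of the sums $\sum_J\sigma_J$ with $\sigma_J\succeq0$ and $\sigma_J^{\Gamma_J}\succeq0$. Its states are the convex combinations of bi-PPT states.
\item $\mathcal S$ consists of the sums of matrices $\phi\phi^*$ in which each $\phi$ is a product across some bipartition. A state is GME exactly when it is not in $\mathcal S$.
\item $\mathcal S_1$ consists of those sums in which each $\phi$ lies in some $\ran Q_i(a)$. It uses only the $n$ bipartitions that split off one party.
\end{itemize}
For $\mathcal K$ equal to any of these cones, define
\begin{align*}
\mu(\mathcal K)&=\inf\{\tr\rho^2:\ \rho\text{ is a state and }\rho\notin\mathcal K\},\\
l(\mathcal K)&=\min\{l\ge0:\ \psi\psi^*+lI\in\mathcal K\text{ for every unit vector }\psi\}.
\end{align*}
By convexity, $l(\mathcal K)$ is unchanged if mixed states are allowed in place of $\psi\psi^*$.

\subsection{Convexity Preliminaries}

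We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\infty$ for the operator norm. A Hermitian matrix is split as $X=X_+-X_-$ into its positive and negative parts. Logarithms are natural, and $\E_a$ is the average over a uniformly random unit vector $a$.

A \emph{witness} is a Hermitian matrix $W$ with $\phi^*W\phi\ge0$ for all $i$, all $a$ and all $\phi\in\ran Q_i(a)$. Every GME witness in the usual sense has this property. By the separation theorem, $\Omega\in\mathcal S_1$ if and only if $\tr W\Omega\ge0$ for every witness $W$.

\begin{lemma}[Gurvits and Barnum \cite{gb}]\label{lem:gb}
If $X$ is a Hermitian matrix on a bipartite space and $\|X\|\le1$, then $I+X$ is separable.
\end{lemma}

Purity measures the distance from the identity, since every state satisfies
\begin{equation}\label{eq:purity}
\min_{t>0}\|t\rho-I\|^2=D-\frac1{\tr\rho^2}.
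\end{equation}

\begin{lemma}[Klein's inequality]\label{lem:klein}
If $A,B\succ0$ and $\tr A^2=\tr B^2$, then
\[
\tr A^2(\log A^2-\log B^2)\ge\|A-B\|^2 .
\]
\end{lemma}
\begin{proof}
For $\alpha,\beta>0$, the bound $\log u\ge1-1/u$ gives $\alpha^2\log(\alpha^2/\beta^2)-\alpha^2+\beta^2\ge(\alpha-\beta)^2$. Apply this to each pair of eigenvalues of $A$ and $B$, multiply by the squared overlap of the eigenvectors, and sum.
\end{proof}

\section{The Measurement Method}\label{sec:method}

Throughout the paper we set
\[
m=\frac{n}{400\,d^2\log^2(n+1)},\qquad \kappa=\frac{m}{16d^3}=\frac{n}{6400\,d^5\log^2(n+1)}.
\]

\begin{theorem}[Minimal purity]\label{thm:purity}
We have
\[
\frac1{D-\kappa}\le\mu(\mathcal S_1)\le\mu(\mathcal S)\le\mu(\mathcal P)\le\frac1{D-n+1}.
\]
\end{theorem}

\begin{theorem}[Maximal noise tolerance]\label{thm:noise}
There is an absolute constant $c>0$ such that
\[
\frac{c}{n\sqrt{\log n}}\le l(\mathcal P)\le l(\mathcal S)\le l(\mathcal S_1)\le\frac{72d^3}{n}.
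\]
\end{theorem}

The state $v\psi\psi^*+(1-v)I/D$ corresponds to $l=(1-v)/(Dv)$. For $n$ qubits, the least visibility $v$ compatible with GME is therefore between constant multiples of $n/2^n$ and $n\sqrt{\log n}/2^n$.

The lower bound on the purity is a special case of a stronger criterion, in which an excess over the identity is much less costly than a deficit.

\begin{theorem}[Spectral criterion]\label{thm:spectral}
If $I+X\succeq0$, $\|X_-\|^2\le\kappa$ and $\|X_+\|\le\kappa$, then $I+X\in\mathcal S_1$.
\end{theorem}

Each of the two bounds is optimal up to logarithms for fixed $d$. Section \ref{sec:examples} gives a matrix outside $\mathcal P$ with $X_+=0$ and $\|X_-\|^2=n$, and another with $X_-=0$ and $\|X_+\|=O(n\sqrt{\log n})$.

\begin{corollary}[Trace distance and entropy]\label{cor:entropy}
Let $\mathcal K$ be any of the three cones, and let $\rho$ range over the states outside $\mathcal K$. With $H(\rho)=-\tr\rho\log\rho$,
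\[
\frac\kappa D\le\inf\Bigl\|\rho-\frac ID\Bigr\|_1\le\frac{2n}D,\qquad
\log(D-n)\le\sup H(\rho)\le\log D-\frac{\kappa}{7D}.
\]
\end{corollary}

\subsection{Subproblems}

The sufficient conditions are proved by restricting the spectrum of a witness. The first subproblem concerns an arbitrary state $\tau$, which will later be built from the witness. It says that $\tau$ can be recovered almost unchanged while one party is forced into a fixed pure state.

\begin{proposition}[Fixing one party]\label{prop:fix}
Let $\tau$ be a state on $\mathcal H$. Call a Hermitian matrix $\bar\tau$ \emph{reachable} if $\ran\bar\tau\subseteq\tau^{1/2}\ran Q_i(a)$ for some party $i$ and some unit vector $a$.
\begin{itemize}
\item[\rm(i)] There is a reachable $\bar\tau$ with $\|\bar\tau-\tau\|\le3d/\sqrt n$.
\item[\rm(ii)] If $\tau\preceq\theta I$ and $\theta\ge1/m$, there is a reachable $\bar\tau$ with $\|\bar\tau-\tau\|\le\theta/3$.
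\end{itemize}
\end{proposition}

Part (i) yields the upper bound in Theorem \ref{thm:noise}. It does not suffice for Theorem \ref{thm:spectral}, because a witness can put an arbitrarily large weight on the kernel of $I+X$. In part (ii) the error is smaller than the level $\theta$. This allows us to cancel the components along the large eigenvalues exactly, and solves the second subproblem.

\begin{proposition}[Effective rank of a witness]\label{prop:rank}
If a witness $W$ has eigenvalues $w_j$ with $\sum_j\min(|w_j|,1)\le m$, then $\|W_-\|<1$.
\end{proposition}

The third subproblem is to pass from absolute values of eigenvalues to the trace.

\begin{lemma}[Trace bound]\label{lem:trace}
Let $W$ be a witness and let $\Pi$ be its spectral projector for an interval $(t,\infty)$ with $t\ge0$. Put $r=\operatorname{rank}\Pi$ and $W'=W(I-\Pi)$. Then
\[
\tr W'\ge\frac{\|W'\|_1}{2d}-2d\sqrt r\,\|W_-\| .
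\]
In particular, taking $t$ large gives $\tr W\ge\|W\|_1/(2d)$.
\end{lemma}

Proposition \ref{prop:fix} is proved in Appendix \ref{app:measure}. The other two statements and the sufficient conditions are proved in Appendix \ref{app:witness}.

\section{Extremal Examples}\label{sec:examples}

We now give the states that supply the remaining bounds. They use two levels of each party. For $x\subseteq[n]$, let $\ket x$ be the basis vector with level $1$ at the parties in $x$ and level $0$ elsewhere, and write $e_j=\ket{\{j\}}$. The symbol $I$ still denotes the identity on all of $\mathcal H$. The claims are verified in Appendix \ref{app:examples}, using inequalities between matrix entries in the manner of \cite{gs}.

The first example works in the single-excitation subspace, where GME can be certified by coherence among all $n$ levels $e_j$; compare \cite{regula}.

\begin{example}\label{ex:purity}
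Let $\xi=e^{2\pi\mathrm i/n}$ and $f_s=n^{-1/2}\sum_j\xi^{sj}e_j$ for $s\in\mathbb Z/n\mathbb Z$. Define
\[
P=\proj\emptyset+\sum_{s\notin\{0,1,-1\}}f_sf_s^*,\qquad A=2f_1f_1^*+2f_{-1}f_{-1}^*-f_0f_0^*.
\]
For $1/3<t\le1/2$, the matrix $\Omega_t=I-P-tA$ is positive semidefinite and lies outside $\mathcal P$. So does the projector $\Omega=I-P-f_1f_1^*-f_{-1}f_{-1}^*$, which has rank $D-n$.
\end{example}

Here $\|\Omega_t-I\|^2=n-2+9t^2$. Letting $t$ decrease to $1/3$ and using \eqref{eq:purity} gives $\mu(\mathcal P)\le1/(D-n+1)$. For three qubits the limiting spectrum is proportional to $(0,\frac13,\frac13,\frac43,1,1,1,1)$. Its purity is $1/6$, below the X-state value $1/5$.

No product vector across any bipartition in the range of $\Omega$ has a component along $f_0$. The next statement shows that this obstruction needs a kernel of dimension at least $n$, with no logarithmic loss and in all local dimensions.

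\begin{proposition}[Exact codimension]\label{prop:codim}
Every subspace of $\mathcal H$ of codimension at most $n-1$ is spanned by its intersections with the spaces $\ran Q_i(a)$.
\end{proposition}

The second example superposes the vector $\ket\emptyset$ with a few excited strings of each density, so that every bipartition is detected at its own scale. The strings form selective families of the kind used for conflict resolution in networks \cite{kg,cms}. Below, $k$ runs over the powers of two with $1\le k\le n/2$, and $N_k=\lceil400k\log(en/k)\rceil$.

\begin{lemma}[Selective families]\label{lem:select}
For each $k$ there is a list $\mathcal X_k$ of at most $N_k$ nonempty subsets of $[n]$, all of even size and possibly repeated, with the following properties.
\begin{itemize}
\item[\rm(i)] $\sum_{x\in\mathcal X_k}|x|\le2N_kn/k$.
\item[\rm(ii)] If $k\le|J|<2k$ and $|J|\le n/2$, then $|x\cap J|=1$ for at least $N_k/32$ members $x$ of the list.
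\end{itemize}
\end{lemma}

\begin{example}\label{ex:noise}
Let $\nu_k(x)$ be the multiplicity of $x$ in $\mathcal X_k$, and put
\[
\alpha_k=k^{-1/2}+(k/n)^{1/2},\qquad c_x=\Bigl(\sum_k\frac{\alpha_k\nu_k(x)}{N_k}\Bigr)^{1/2},\qquad \Psi=\ket\emptyset+\sum_{x\ne\emptyset}c_x\ket x .
\]
Let $\psi=\Psi/\|\Psi\|$. There is an absolute constant $c>0$ such that $\psi\psi^*+lI\notin\mathcal P$ for $0\le l<c/(n\sqrt{\log n})$.
\end{example}

For comparison we return to the two standard test states.

\begin{example}\label{ex:standard}
For the W state $f_0$, the matrix $f_0f_0^*+lI$ lies in $\mathcal S_1$ as soon as $l\ge1/(n(n-2))$. For the GHZ state $g=(\ket\emptyset+\ket{[n]})/\sqrt2$, the matrix $gg^*+lI$ lies outside $\mathcal S_1$ when $l<1/(2n)$.
\end{example}

Thus the state in Example \ref{ex:noise} tolerates more noise than the W state by a factor of order at least $n/\sqrt{\log n}$. Moreover $l(\mathcal S_1)$ has order exactly $1/n$ for fixed $d$. Table \ref{tab} collects the results for qubits.

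\begin{table}[ht]
\centering\footnotesize
\caption{Bounds for genuine entanglement of $n$ qubits. Here $c$ and $C$ are absolute constants.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Quantity&Earlier lower bound&Earlier upper bound&New lower bound&New upper bound\\\midrule
$D-1/\mu(\mathcal S)$&$1$ \cite{gb}&$2^{n-1}-1$ \cite{ar}, $Cn^4$ \cite{bg}&$cn/\log^2n$&$n-1$\\\midrule
$l(\mathcal S)$&$c/n^2$ \cite{bg}&$1/2$ \cite{vt}&$c/(n\sqrt{\log n})$&$C/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For bounded local dimension, we have found the growth exponent of the largest biseparable neighborhood of the maximally mixed state. It is measured here by purity, white noise, trace distance and entropy. In each case the biseparable states and the convex combinations of bi-PPT states give the same exponent, and the $n$ single-party cuts already achieve it.

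The results stop short of exact values. A factor $\log^2n$ remains in Theorem \ref{thm:purity}, and a factor $\sqrt{\log n}$ in Theorem \ref{thm:noise}. The constants in the sufficient conditions depend on $d$ and have not been optimized, so these conditions improve on the bipartite ones only for large $n$. The purity bound of Example \ref{ex:purity}, in contrast, improves on the X-state value from three qubits on. We conjecture that it is exact, that is, $\mu(\mathcal S)=1/(D-n+1)$ in all local dimensions. For two parties this is the Gurvits--Barnum theorem, and Proposition \ref{prop:codim} supports it in general, but we have no proof.

\appendix
\section{Sequential Measurements}\label{app:measure}

We first construct a measurement adapted to a given local state. Every rank-one projector is a combination of its effects, with coefficients that are small on average.

\begin{lemma}[Adapted frame]\label{lem:frame}
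Let $\omega$ be a state on $\mathbb C^\delta$. There is a finite set $\mathcal B$ of unit vectors with $\sum_{b\in\mathcal B}bb^*=(2\delta-1)I$ and the following property. For every unit vector $a$ there are numbers $\beta_b\in[-1,1]$ such that
\[
aa^*=\sum_{b\in\mathcal B}\beta_b\,bb^*,\qquad \sum_{b\in\mathcal B}\beta_b^2\,b^*\omega b=a^*\omega a .
\]
\end{lemma}
\begin{proof}
Let $u_j$ be an orthonormal eigenbasis of $\omega$, with eigenvalues $\lambda_j$. Let $\mathcal B$ consist of the $u_j$ and the vectors $b_{jks}=(u_j+\mathrm i^su_k)/\sqrt2$ for $j<k$ and $s=0,1,2,3$. Since $\sum_sb_{jks}b_{jks}^*=2(u_ju_j^*+u_ku_k^*)$, the projectors sum to $(2\delta-1)I$.

Write $a=\sum_ja_ju_j$. Give $u_j$ the coefficient $|a_j|^2$, and give $b_{jks}$ the coefficient $\beta_{jks}=\operatorname{Re}(\mathrm i^sa_j\bar a_k)$. Then
\[
\sum_s\beta_{jks}b_{jks}b_{jks}^*=a_j\bar a_ku_ju_k^*+\bar a_ja_ku_ku_j^*,\qquad \sum_s\beta_{jks}^2=2|a_j|^2|a_k|^2 .
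\]
The first identity gives the expansion of $aa^*$. Since $b_{jks}^*\omega b_{jks}=(\lambda_j+\lambda_k)/2$, the second gives
\[
\sum_b\beta_b^2\,b^*\omega b=\sum_j\lambda_j|a_j|^4+\sum_{j<k}(\lambda_j+\lambda_k)|a_j|^2|a_k|^2=\sum_j\lambda_j|a_j|^2. \qedhere
\]
\end{proof}

\begin{lemma}[Inverse moments]\label{lem:haar}
If $\omega$ is a state on $\mathbb C^\delta$ with $2\le\delta\le d$, then
\[
\E_a(a^*\omega a)^{-1/2}\le2\sqrt{d-1},\qquad \E_a\frac1{a^*\omega a+1/n}\le(d-1)\log(n+1).
\]
\end{lemma}
\begin{proof}
By convexity we may assume that $\omega$ is pure. Then $t=a^*\omega a$ has density $(\delta-1)(1-t)^{\delta-2}\le d-1$ on $[0,1]$. The two averages are at most $(d-1)\int_0^{1/(d-1)}t^{-1/2}\,dt$ and $(d-1)\int_0^1(t+1/n)^{-1}dt$, respectively.
\end{proof}

Fix a state $\tau$. We draw unit vectors $b_1,\dots,b_n$ one at a time, with $b_i\in\mathbb C^{d_i}$. Suppose that the history $y=(b_1,\dots,b_{i-1})$ has been drawn, and that the projector $F_y=\prod_{j<i}Q_j(b_j)$ satisfies $\tr\tau F_y>0$. For a unit vector $a\in\mathbb C^{d_i}$, put
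\[
\tau_y=\frac{\tau^{1/2}F_y\tau^{1/2}}{\tr\tau F_y},\qquad
N_y(a)=\frac{\tau^{1/2}Q_i(a)F_y\tau^{1/2}}{\tr\tau F_y}\succeq0,\qquad p_y(a)=\tr N_y(a).
\]
The matrix $N_y(a)$ is linear in $aa^*$, and $p_y(a)=a^*\omega_ya$ for a state $\omega_y$ on $\mathbb C^{d_i}$. If $p_y(a)=0$, then $N_y(a)=0$. Otherwise $\tau_{y,a}=N_y(a)/p_y(a)$ is a state, and
\begin{equation}\label{eq:range}
\ran\tau_{y,a}\subseteq\tau^{1/2}\ran Q_i(a).
\end{equation}

Let $\mathcal B_y$ be the frame of Lemma \ref{lem:frame} for $\omega_y$, and let $q=2d_i-1$. Draw $b_i=b\in\mathcal B_y$ with probability $p_y(b)/q$. We write $\E_b$ for this conditional average and $\E_y$ for the average over histories of length $i-1$. Since $\sum_bN_y(b)=q\tau_y$, we have $\E_b\tau_{y,b}=\tau_y$. Hence the states $\tau^{(i)}=\tau_{(b_1,\dots,b_i)}$ form a martingale with $\tau^{(0)}=\tau$. In particular, $\E_y\tau_y=\tau$.

\begin{lemma}[Forcing an outcome]\label{lem:force}
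If $p_y(a)>0$, there is a real function $\zeta$ of $b$, depending on $y$ and $a$, such that
\[
\tau_{y,a}-\tau_y=\E_b\bigl[\zeta\,(\tau_{y,b}-\tau_y)\bigr],\qquad \E_b\zeta^2=\frac q{p_y(a)},\qquad|\zeta|\le\frac q{p_y(a)}.
\]
\end{lemma}
\begin{proof}
Take the coefficients $\beta_b$ from Lemma \ref{lem:frame}, and let $\zeta=q\beta_b/p_y(a)$. By linearity,
\[
N_y(a)-p_y(a)\tau_y=\sum_b\beta_b\bigl(N_y(b)-p_y(b)\tau_y\bigr).
\]
Dividing by $p_y(a)$ gives the first identity. The other two statements follow from $\sum_b\beta_b^2p_y(b)=p_y(a)$ and $|\beta_b|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}(i)]
Martingale increments are orthogonal, so
\[
\sum_{i=1}^n\E\|\tau^{(i)}-\tau^{(i-1)}\|^2\le\E\|\tau^{(n)}\|^2\le1.
\]
Choose a party $i$ at which $v_y=\E_b\|\tau_{y,b}-\tau_y\|^2$ satisfies $\E_yv_y\le1/n$. There are finitely many histories, so $\bar\tau(a)=\E_y\tau_{y,a}$ is defined for almost every $a$. It is reachable by \eqref{eq:range}. Lemma \ref{lem:force} and the Cauchy--Schwarz inequality give
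\[
\|\bar\tau(a)-\tau\|\le\E_y\sqrt{qv_y/p_y(a)}.
\]
By Lemma \ref{lem:haar}, the average of the right side over $a$ is at most $2\sqrt{(d-1)(2d-1)/n}<3d/\sqrt n$. Some $a$ therefore satisfies the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}(ii)]
Put $\Lambda=\log(n+1)\ge1$. We first choose the party, then the vector $a$, and finally estimate the error.

\emph{Choice of the party.} For a state $\sigma$, let
\[
\Phi(\sigma)=\tr\bigl[(\sigma+\theta I)\log(I+\sigma/\theta)\bigr].
\]
For $0\le s\le1$ we have $s\le(s+\theta)\log(1+s/\theta)\le s+s\log(1+1/\theta)$. Since $1/\theta\le m\le n$, it follows that $1\le\Phi(\sigma)\le1+\Lambda$. Define
\[
B_y=(\tau_y+\theta I)^{1/2},\qquad G_{y,b}=(\tau_{y,b}+\theta I)^{1/2}-B_y,\qquad h_y=\E_b\|G_{y,b}\|^2 .
\]
By the martingale property and Lemma \ref{lem:klein},
\[
\E_b\Phi(\tau_{y,b})-\Phi(\tau_y)=\E_b\tr\Bigl[(\tau_{y,b}+\theta I)\bigl(\log(\tau_{y,b}+\theta I)-\log B_y^2\bigr)\Bigr]\ge h_y .
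\]
The expected increments of $\Phi$ over the $n$ steps sum to at most $\Lambda$. Hence there is a party $i$ with $\E_yh_y\le\Lambda/n$.

\emph{Choice of the vector.} For this party, let
\[
\eta(a)=\E_y\frac{2(qh_y+1/n)}{p_y(a)+1/n}.
\]
Lemma \ref{lem:haar} gives
\[
\E_a\eta(a)\le\frac{2(d-1)\Lambda(q\Lambda+1)}n\le\frac{4d^2\Lambda^2}n=\frac1{100m}\le\frac\theta{100}.
\]
Fix $a$ with $\eta:=\eta(a)\le\theta/100$. Let $\chi_y=1$ if $p_y(a)\ge1/n$, and $\chi_y=0$ otherwise. Terms multiplied by $\chi_y=0$ are read as zero. The definition of $\eta$ gives
\begin{equation}\label{eq:eta}
\E_y\Bigl[\chi_y\frac{qh_y}{p_y(a)}\Bigr]+\E_y[1-\chi_y]\le\eta .
\end{equation}
The matrix $\bar\tau=\E_y[\chi_y\tau_{y,a}]$ is reachable by \eqref{eq:range}.

\emph{Error estimate.} We have $\tau_{y,b}-\tau_y=G_{y,b}B_y+B_yG_{y,b}+G_{y,b}^2$. When $\chi_y=1$, take $\zeta$ from Lemma \ref{lem:force} and put $M_y=\E_b[\zeta G_{y,b}]$ and $L_y=\E_b[\zeta G_{y,b}^2]$. Then
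\[
\bar\tau-\tau=\E_y\bigl[\chi_y(M_yB_y+B_yM_y)\bigr]+\E_y[\chi_yL_y]-\E_y[(1-\chi_y)\tau_y].
\]
The two bounds on $\zeta$ give, respectively,
\[
\|M_y\|^2\le\frac{qh_y}{p_y(a)},\qquad\|L_y\|\le\frac{qh_y}{p_y(a)}.
\]
By \eqref{eq:eta}, the last two terms of $\bar\tau-\tau$ together have norm at most $\eta$. For the first term we use $\E_yB_y^2=\tau+\theta I\preceq2\theta I$. Every matrix $Y$ satisfies
\[
\bigl|\tr\bigl(Y^*\,\E_y[\chi_yM_yB_y]\bigr)\bigr|^2\le\E_y\|YB_y\|^2\cdot\E_y\bigl[\chi_y\|M_y\|^2\bigr]\le2\theta\eta\,\|Y\|^2 .
\]
So $\E_y[\chi_yM_yB_y]$ has norm at most $\sqrt{2\theta\eta}$, and so does its adjoint. Altogether,
\[
\|\bar\tau-\tau\|\le2\sqrt{2\theta\eta}+\eta\le\Bigl(\frac{\sqrt2}5+\frac1{100}\Bigr)\theta<\frac\theta3. \qedhere
\]
\end{proof}

\section{Spectral Analysis of Witnesses}\label{app:witness}

We begin with the two remaining subproblems.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
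For a unit vector $a\in\mathbb C^{d_1}$, let $W'_a=(a^*\otimes I)W'(a\otimes I)$. If $\Pi(a\otimes b)=0$, then $b^*W'_ab=(a\otimes b)^*W(a\otimes b)\ge0$. Such vectors $b$ form a subspace of codimension at most $r$. The negative spectral projector $E$ of $W'_a$ therefore has rank at most $r$. Since $W'\succeq-W_-$,
\[
\tr(W'_a)_-=-\tr\bigl[W'(aa^*\otimes E)\bigr]\le\tr\bigl[W_-(aa^*\otimes E)\bigr]\le\sqrt r\,\|W_-\|.
\]
Hence $\|W'_a\|_1\le\tr W'_a+2\sqrt r\|W_-\|$.

The second moment formula $\E_a[(a^*Ya)\,aa^*]=(Y+(\tr Y)I)/(d_1(d_1+1))$ implies
\[
W'=d_1\,\E_a\bigl[((d_1+1)aa^*-I)\otimes W'_a\bigr].
\]
The first tensor factor has trace norm $2d_1-1\le2d$, and $d_1\E_a\tr W'_a=\tr W'$. Therefore
\[
\frac{\|W'\|_1}{2d}\le d_1\E_a\|W'_a\|_1\le\tr W'+2d\sqrt r\,\|W_-\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Assume $W\neq0$. Let $S=\min(|W|,I)$, defined by functional calculus. Apply Proposition \ref{prop:fix}(ii) to $\tau=\theta S$ with $\theta=1/\tr S\ge1/m$. After dividing by $\theta$, we obtain a matrix $\bar S=S+\Delta$ with
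\[
\|\Delta\|\le\tfrac13,\qquad\ran\bar S\subseteq S^{1/2}\ran Q_i(a).
\]
Let $\Pi$, $\Pi_+$ and $\Pi_-$ be the spectral projectors of $W$ for $(1,\infty)$, $[0,1]$ and $(-\infty,0)$.

Suppose that $x\in\ran\bar S$ and $\Pi x=0$. Write $x=S^{1/2}\phi$ with $\phi\in\ran Q_i(a)$. Then $\Pi\phi=\Pi x=0$. Also $W=S$ on $\ran\Pi_+$ and $W\preceq-S$ on $\ran\Pi_-$. Consequently
\begin{equation}\label{eq:cone}
0\le\phi^*W\phi\le\|\Pi_+x\|^2-\|\Pi_-x\|^2 .
\end{equation}

On $\ran\Pi$, the operator $C=\Pi\bar S\Pi=\Pi+\Pi\Delta\Pi$ has an inverse of operator norm at most $3/2$. Put
\[
Z=\Pi_--C^{-1}\Pi\Delta\Pi_-,
\]
where the second term is zero if $\Pi=0$. The two terms have orthogonal ranges, so $\|Z\|_\infty^2\le5/4$. Moreover,
\[
\Pi\bar SZ=0,\qquad\Pi_+\bar SZ=\Pi_+\Delta Z,\qquad\Pi_-\bar SZ=S\Pi_-+\Pi_-\Delta Z .
\]
Applying \eqref{eq:cone} to each column of $\bar SZ$ and summing gives $\|S\Pi_-+\Pi_-\Delta Z\|\le\|\Pi_+\Delta Z\|$. Hence
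\[
\|S\Pi_-\|\le2\|\Delta Z\|\le\sqrt5/3<1 .
\]
In particular, every negative eigenvalue of $W$ exceeds $-1$. Thus $W_-=S\Pi_-$, and the claim follows.
\end{proof}

We can now prove the sufficient conditions.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:noise}]
It suffices to show that every witness $W$ with least eigenvalue $-1$ has $\tr W\ge n/(72d^3)$. Indeed, after rescaling, this gives $\tr W(\psi\psi^*+\frac{72d^3}nI)\ge0$ for every witness and every unit vector $\psi$.

Let $u$ be a unit eigenvector for $-1$, and put $T=\tr W_+$. Lemma \ref{lem:trace} gives $\tr W\geq0$, so $T>0$. Consider the state
\[
\tau=\tfrac12\bigl(uu^*+W_+/T\bigr).
\]
For $\phi\in\ran Q_i(a)$, we have $|u^*\phi|^2\le\phi^*W_-\phi\le\phi^*W_+\phi$. Since $W_+u=0$, the vector $x=\tau^{1/2}\phi$ satisfies
\[
|u^*x|\le\sqrt T\,\|(I-uu^*)x\| .
\]
Take $\bar\tau=\tau+\Delta$ from Proposition \ref{prop:fix}(i), and use this inequality for $x=\bar\tau u=\frac12u+\Delta u$. We get
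\[
\frac12\le|u^*\Delta u|+\sqrt T\,\|(I-uu^*)\Delta u\|\le\sqrt{1+T}\,\|\Delta u\|\le\sqrt{1+T}\,\frac{3d}{\sqrt n}.
\]
Thus $\|W\|_1\ge1+T\ge n/(36d^2)$. Lemma \ref{lem:trace} now gives $\tr W\ge n/(72d^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
If $\kappa\le1/2$, then $\|X\|^2\le\kappa+\kappa^2<1$, and Lemma \ref{lem:gb} applies to the cut that splits off the first party. So assume $\kappa>1/2$, that is, $m>8d^3$.

Let $W$ be a witness. We must show that $\tr W(I+X)\ge0$. This is clear if $W\succeq0$, so we may scale $W$ to have $\|W_-\|=1$. Let $\Pi$, $r$ and $W'$ be as in Lemma \ref{lem:trace} with $t=1$, and put
\[
V=\Pi+W'\preceq W,\qquad T=\|V\|_1=r+\|W'\|_1 .
\]
All eigenvalues of $W$ are at least $-1$, so $T=\sum_j\min(|w_j|,1)$. Proposition \ref{prop:rank} gives $T>m$. By Lemma \ref{lem:trace} and $T>8d^3$,
\[
\tr V\ge\frac T{2d}+\frac34r-2d\sqrt r\ge\frac T{2d}-\frac{4d^2}3\ge\frac T{3d}.
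\]
Next, $\|V_+\|^2\le\tr V_+\le T$ and $\|V_-\|=1$. Since $\kappa\le T/(16d^3)$,
\[
\tr VX\ge-\|V_+\|\,\|X_-\|-\|V_-\|\,\|X_+\|\ge-\sqrt{T\kappa}-\kappa\ge-\frac T{4d}-\frac T{64d}.
\]
As $I+X\succeq0$, we conclude that $\tr W(I+X)\ge\tr V+\tr VX>0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:purity}]
Suppose that $\tr\rho^2\le1/(D-\kappa)$. By \eqref{eq:purity}, a positive multiple of $\rho$ equals $I+X$ with $\|X\|^2\le\kappa$. If $\kappa\le1$, apply Lemma \ref{lem:gb}. Otherwise $\|X_+\|\le\sqrt\kappa\le\kappa$, and Theorem \ref{thm:spectral} applies. In both cases $\rho\in\mathcal S_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
The state $\Omega/(D-n)$ of Example \ref{ex:purity} lies outside $\mathcal P$. Its entropy is $\log(D-n)$, and its trace-norm distance from $I/D$ is $2n/D$.

For the other two bounds, put $X=D\rho-I$. If $\|X\|_1\le\kappa$, then $\|X_+\|\le\kappa$. Also $\|X_-\|^2\le\|X_-\|_1\le\kappa$, because $X_-\preceq I$. So $\rho\in\mathcal S_1$ by Theorem \ref{thm:spectral}.

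Now suppose that $s=D(\log D-H(\rho))\le\kappa/7$. Let $U=(D\rho)^{1/2}-I$. Lemma \ref{lem:klein} with $B=I$ extends to singular $A$ by continuity and gives $\|U\|^2\le s$. From $X=2U+U^2$ and $U\succeq-I$ we get $\|X_-\|^2\le4s$ and $\|X\|\le2\sqrt s+s$. If $s\le1/9$, Lemma \ref{lem:gb} applies. Otherwise $\|X_+\|\le7s\le\kappa$, and Theorem \ref{thm:spectral} applies.
\end{proof}

\section{Verification of the Examples}\label{app:examples}

Write $\sigma_{x,x'}=\bra x\sigma\ket{x'}$. If $x\subseteq J$ and $x'\cap J=\emptyset$, the definition of the partial transpose gives
\begin{equation}\label{eq:pt}
\sigma_{x,x'}=(\sigma^{\Gamma_J})_{\emptyset,\,x\cup x'},\qquad \sigma_{\emptyset,\,x\cup x'}=(\sigma^{\Gamma_J})_{x,x'} .
\end{equation}
Partial transposition leaves the diagonal entries unchanged.

\begin{proof}[Proof for Example \ref{ex:purity}]
The eigenvalues of $\Omega_t$ belong to $\{0,\,1-2t,\,1,\,1+t\}$, so $\Omega_t\succeq0$. Both $\Omega_t$ and $\Omega$ vanish on $\ran P$, and
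\[
\tr A\Omega_t=3-9t<0,\qquad\tr A\Omega=-1 .
\]
In a decomposition of either matrix into positive semidefinite terms, every term vanishes on $\ran P$. It therefore suffices to show that $\tr A\sigma\ge0$ whenever $\sigma\succeq0$, $\sigma^{\Gamma_J}\succeq0$ and $\sigma P=0$.

Since $(\sigma^{\Gamma_J})_{\emptyset,\emptyset}=0$, the whole row of $\sigma^{\Gamma_J}$ indexed by $\emptyset$ vanishes. By \eqref{eq:pt}, $e_j^*\sigma e_k=0$ for $j\in J$ and $k\notin J$. The compression $M$ of $\sigma$ to $\operatorname{span}\{e_1,\dots,e_n\}$ is thus block diagonal with respect to $J$ and its complement. Diagonalizing the two blocks writes $M$ as a sum of matrices $zz^*$, where $z\in\ran M$ and $e_j^*z=0$ for some $j$.

Because $\sigma P=0$, each such vector has the form $z=z_0f_0+z_1f_1+z_{-1}f_{-1}$. The vanishing coordinate gives $z_0=-\xi^jz_1-\xi^{-j}z_{-1}$. Hence $|z_0|^2\le2|z_1|^2+2|z_{-1}|^2$, which says that $z^*Az\ge0$.
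\end{proof}

This proves the upper bound in Theorem \ref{thm:purity}.

\begin{proof}[Proof of Proposition \ref{prop:codim}]
Let $\mathcal V$ have codimension at most $n-1$. Suppose that a nonzero $\psi\in\mathcal V$ is orthogonal to every $\mathcal V\cap\ran Q_i(a)$. Then $\psi\in\mathcal V^\perp+\ker Q_i(a)$ for all $i$ and $a$. So the space $\mathcal U=\mathcal V^\perp+\mathbb C\psi$, of dimension at most $n$, contains a nonzero vector of every $\ker Q_i(a)$.

Put $v_{n+1}=\psi$. For $i=n,\dots,1$ in turn, choose $a_i$ so that $Q_i(a_i)\cdots Q_{j-1}(a_{j-1})v_j\ne0$ for all $j>i$, and then choose a nonzero $v_i\in\mathcal U\cap\ker Q_i(a_i)$. A generic $a_i$ works, since $Q_i(a_i)$ only has to avoid annihilating finitely many nonzero vectors.

Let $F_j=Q_1(a_1)\cdots Q_j(a_j)$ and $F_0=I$. The kernels of the $F_j$ increase with $j$. We have $v_j\in\ker F_j\setminus\ker F_{j-1}$ for $j\le n$, and $v_{n+1}\notin\ker F_n$. These $n+1$ vectors of $\mathcal U$ are linearly independent, a contradiction.
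\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Form a random set by including each element of $[n]$ independently with probability $p=1/(4k)$. Pick also an independent uniform element of $[n]$, and switch its membership if the set has odd size. The resulting set $x$ has even size, and $\E|x|\le n/(4k)+1\le n/k$.

For $J$ as in (ii), we have $1/4\le|J|p<1/2$, and the extra element lies outside $J$ with probability at least $1/2$. Hence
\[
\Pr(|x\cap J|=1)\ge\tfrac12|J|p(1-p)^{|J|-1}\ge\tfrac1{16}.
\]
Take $N_k$ independent copies of $x$. By the Chernoff bound, (ii) fails for a given $J$ with probability at most $e^{-N_k/128}\le(en/k)^{-3k}$. There are at most $(en/k)^{2k}$ sets $J$, so (ii) fails with probability less than $1/2$. By Markov's inequality, (i) fails with probability at most $1/2$. Choose an outcome for which both hold, and discard the empty sets.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:noise}]
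Summing two geometric series gives $\|\Psi\|^2\le1+\sum_k\alpha_k\le8$. For $x\in\mathcal X_k$ we have $c_x^2\ge\alpha_k/N_k$. For each such $x$, define
\[
g_x=\ket\emptyset-c_x^{-1}\ket x,\qquad K_x=g_xg_x^*+c_x^{-1}\sum_{i\in x}\bigl(e_ie_i^*+\proj{x\setminus\{i\}}\bigr)\succeq0,
\]
and put
\[
W=\sum_k\frac{32}{N_k}\sum_{x\in\mathcal X_k}K_x-\proj\emptyset .
\]

\emph{Value on $\Psi$.} The vector $\Psi$ is orthogonal to every $g_x$ and is supported on sets of even size. Hence $K_x\Psi=0$, and $\psi^*W\psi=-\|\Psi\|^{-2}\le-1/8$.

\emph{Nonnegativity on $\mathcal P$.} Let $\sigma\succeq0$ and $\sigma^{\Gamma_J}\succeq0$. Passing to the complement if necessary, assume $|J|\le n/2$, and choose $k$ with $k\le|J|<2k$. Let $x\in\mathcal X_k$ satisfy $x\cap J=\{i\}$. By \eqref{eq:pt} and the positivity of $\sigma^{\Gamma_J}$,
\[
2|\sigma_{\emptyset,x}|\le\sigma_{\{i\},\{i\}}+\sigma_{x\setminus\{i\},\,x\setminus\{i\}} .
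\]
Since $g_x^*\sigma g_x\ge\sigma_{\emptyset,\emptyset}-2c_x^{-1}|\sigma_{\emptyset,x}|$, this gives $\tr K_x\sigma\ge\sigma_{\emptyset,\emptyset}$. The list contains at least $N_k/32$ such members, and all other $K_x$ are positive semidefinite. So $\tr W\sigma\ge0$.

\emph{Trace.} We have $\tr K_x=1+c_x^{-2}+2|x|/c_x$. Lemma \ref{lem:select}(i) gives
\[
\tr W\le32\sum_k\Bigl(1+\frac{N_k}{\alpha_k}+\frac{4n}k\sqrt{\frac{N_k}{\alpha_k}}\Bigr).
\]
Now $N_k\le401k\log(en/k)$. Using $\alpha_k\ge(k/n)^{1/2}$ in the second term and $\alpha_k\ge k^{-1/2}$ in the third,
\[
\frac{N_k}{\alpha_k}\le401\,n\,(k/n)^{1/2}\log(en/k),\qquad\frac nk\sqrt{\frac{N_k}{\alpha_k}}\le21\,n\,k^{-1/4}\sqrt{\log(en)} .
\]
Over the powers of two, these sum to $O(n)$ and $O(n\sqrt{\log n})$. Thus $\tr W\le Cn\sqrt{\log n}$ for an absolute constant $C$. It follows that $\tr W(\psi\psi^*+lI)<0$ when $l<1/(8Cn\sqrt{\log n})$.
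\end{proof}

This proves the lower bound in Theorem \ref{thm:noise}.

\begin{proof}[Proof for Example \ref{ex:standard}]
The vector $u_i=\sum_{j\ne i}e_j$ is a product across the cut that splits off party $i$, and
\[
\sum_iu_iu_i^*=n(n-2)f_0f_0^*+\sum_je_je_j^* .
\]
Dividing by $n(n-2)$ and adding a nonnegative diagonal matrix proves the first claim. For the second, let
\[
W=\sum_i\bigl(e_ie_i^*+\proj{[n]\setminus\{i\}}\bigr)-\ket\emptyset\bra{[n]}-\ket{[n]}\bra\emptyset .
\]
The coordinates of any $\phi\in\ran Q_i(a)$ satisfy $\phi_\emptyset\phi_{[n]}=\phi_{\{i\}}\phi_{[n]\setminus\{i\}}$, so $W$ is a witness. Finally, $\tr W(gg^*+lI)=2nl-1$.
\end{proof}

\end{document}
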